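\documentclass[journal,onecolumn,11pt]{IEEEtran}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\xhh}{\hat{\hat{\mathbf{x}}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\tp}{\widetilde{\pi}^{N}}

\begin{document}
\title{Inverse Particle Filtering of a Finite-State Bayesian Predictor:
The Sharp Small-Noise Particle Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In counter-adversarial systems, a defender uses an inverse filter to infer what a tracking adversary believes about it. The inverse particle filter (I-PF) of Singh, Chattopadhyay and Mishra converges at the Monte Carlo rate, with a constant whose dependence on the state dimension was left open. We study this dependence when the adversary runs the exact filter of an $n$-state hidden Markov model and the data follow that model. Suppose that the adversary's action is its prediction of the next measurement, that the measurements are $1$-sub-Gaussian under every belief, and that the action is observed in Gaussian noise of standard deviation $\sigma\le1$. We prove that, for fixed $\sigma$, a number of particles polynomial in $n$, the horizon and the inverse accuracy suffices. No mixing or stability condition is needed. As $\sigma\to0$, the worst-case degree in $n$ is $(1+o(1))/(2\sigma)$. The matching lower bound uses binary measurements and scalar actions. It holds for every particle method that only extends and selects simulated measurement histories. If the action is instead the posterior mean of a bounded time-varying function of the state, these methods can require more than $e^{n/16}$ particles.
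\end{abstract}

\section{Introduction}
A cognitive sensor, such as a tracking radar, forms a belief about its target and acts on it. A target that watches these actions can try to recover the belief. This is the problem of \textit{inverse cognition} \cite{KR,Mattila}, in which the sensor is called the `attacker' and the target the `defender'. The defender knows its own trajectory but not the attacker's measurements. It must therefore average over the measurement histories that could have produced the observed actions.

This average is expensive even for finite models. If the attacker runs a hidden Markov model (HMM) filter with binary measurements, the optimal inverse filter at time $k$ is supported on as many as $2^k$ beliefs \cite{KR}. The \textit{inverse particle filter} (I-PF) of Singh, Chattopadhyay and Mishra \cite{SCM} replaces them by $N$ simulated beliefs. For test functions bounded by one, the fourth moment of its error is bounded in \cite{SCM} by $C_{k|k}/N^2$. The rate is free of the state dimension, but $C_{k|k}$ need not be \cite[Remark~3]{SCM}. Whether I-PF escapes the curse of dimensionality is thus a question about this constant.

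A belief on $n$ states lies in a simplex of dimension $n-1$, and particle filters (PFs) often need exponentially many particles in the dimension. However, the hidden process of an inverse filter is itself a posterior distribution. Moreover, in the first two experiments of \cite{SCM}, the action is a multiple of the measurement function evaluated at the attacker's estimate. A radar acts in this way when it points its beam where it expects the next return. In this paper, we study the exact Bayesian form of this action, namely the predicted measurement. We show that it makes the particle requirement polynomial in $n$, and we find the degree of the polynomial for small noise.

\subsection{Prior Art}
The optimal inverse filter, its HMM version and a particle approximation were formulated in \cite{KR}. The convergence analysis of \cite{SCM}, also presented in \cite{Thesis}, follows the induction of \cite{HSL}. It fixes the model and the data, and its constants involve products of inverse predictive likelihoods. To our knowledge, no earlier work gives either a polynomial bound in $n$ and $k$ without mixing assumptions or a lower bound in $n$ for this problem.

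For forward PFs, the collapse of the weights under high-dimensional observations was established in \cite{BBL}, and \cite{RvH} avoids it by localization in weakly interacting systems. Our lower bounds have scalar actions, and our upper bound needs no spatial structure. Chatterjee and Diaconis \cite{CD} related the sample size of importance sampling to the tail of the log-likelihood ratio. Golowich et al.\ \cite{Golowich} recently bounded the sampling error of sequential Monte Carlo by similar tails, whose control is a hypothesis in their results. Our Lemma~\ref{lem:pf} is a variant of these arguments. Our contribution is to determine how large the tails can be in inverse filtering.

Sharan et al.\ \cite{SKLV} used the fact that the past of an $n$-state HMM carries at most $\log n$ nats about its future, regardless of mixing. Applied directly, this suggests a degree of order $1/\sigma^2$ in our problem. The correct order $1/\sigma$ arises because the actions also disclose the hidden state. The comparison of covariance with information that we use for this is related to that of Russo and Van Roy \cite{RVR}. Our proofs also use the innovations likelihood formula \cite{Kailath}, Wyner's soft covering argument \cite{Wyner} and Duncan's formula \cite{Duncan}. The counting of candidate histories is in the spirit of lower bounds for sequential decoding \cite{JB}.

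\subsection{Our Contributions}
All our results concern an exact $n$-state HMM filter, Gaussian action noise and data generated by the model.\\
\textbf{1) Polynomial particle bound.} Let the action be the prediction of a $1$-sub-Gaussian feature of the next measurement, and let $\sigma\le1$. For every $\varepsilon\in(0,1]$, I-PF approximates the optimal estimate of the belief with $n^{1+(1+\varepsilon)/(\sigma(2-\sigma))}$ particles, times a polynomial in the horizon and the inverse accuracy. The bound does not involve the transition probabilities or the dimensions of the measurements and actions. A polynomial bound also holds for $1$-Lipschitz functions of the prediction.\\
\textbf{2) Matching lower bound.} For every $\varepsilon\in(0,1)$ and all sufficiently small $\sigma$, we construct binary HMMs on which $n^{(1-\varepsilon)/(2\sigma)}$ particles give asymptotically the largest possible error at a horizon $O(\log n)$. This holds for all methods that only extend and select measurement histories. Hence, no change of proposal, weights or selection rule improves the leading term $1/(2\sigma)$ of the degree.\\
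\textbf{3) Exponential lower bound for other actions.} For a time-varying scalar action that is linear in the belief with bounded coefficients, the same methods can require more than $e^{n/16}$ particles. The boundedness conditions of \cite{SCM} alone therefore do not remove the curse of dimensionality.

Section~\ref{sec:model} sets up the model and recalls I-PF. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:summary} lists what remains open. The proofs are in the appendices.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $l_2$ and $l_1$ norms, $\langle\nu,\phi\rangle$ for $\int\phi\,d\nu$, and $p(\cdot|\cdot)$ for a conditional density. Entropy and mutual information are $\mathsf{H}(\cdot)$ and $I(\cdot\,;\cdot)$, and logarithms are natural. A \textit{sign} is a random variable with values in $\{-1,1\}$.

\section{Optimal Inverse Filter and Inverse PF}\label{sec:model}
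\subsection{System model}
The defender's state $\{x_k\}_{k\ge0}$ is a Markov chain on $\{1,\dots,n\}$ with initial law $\pi^x_0$. Given the chain, the attacker's measurements $\y_k\in\mathbb{R}^{n_y}$ are independent with laws $\rho_k(\cdot|x_k)$. The transition and measurement laws may depend on time. If state $i$ is identified with the $i$-th unit vector of $\mathbb{R}^n$, the attacker's conditional mean estimate is its belief, $[\xh_k]_i=\PP(x_k=i|\y_{1:k})$. Thus, $n$ is the dimension $n_x$ of \cite{SCM}. Bayes' rule gives the forward filter
\begin{equation}
\xh_k=T_k(\xh_{k-1},\y_k),\qquad \xh_0=\pi_0^x.
\end{equation}
The defender knows the model and its own states. It observes
\begin{equation}\label{eq:action}
\ba_k=g_k(\xh_k)+\sigma\bm{\epsilon}_k,
\end{equation}
where the $\bm{\epsilon}_k\sim\mathcal{N}(\mathbf{0},\mathbf{I}_{n_a})$ are independent of each other and of the states and measurements. We denote the resulting density of $\ba_k$ by $\beta_k(\ba_k|\xh_k)$.

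\subsection{I-PF recursions}
Let $\pi_{k|k-1}$ and $\pi_{k|k}$ be the laws of $(\xh_k,\y_k)$ given $(x_{0:k},\ba_{1:k-1})$ and $(x_{0:k},\ba_{1:k})$, respectively. Conditioning on later states does not change them. The optimal inverse estimate is $\xhh_k=\E[\xh_k|x_{0:k},\ba_{1:k}]$. The I-PF starts with $N$ particles $\xh^i_0=\pi^x_0$ and repeats the following steps.\\
\textit{1) Sampling:} Draw $\widetilde{\y}^i_k\sim\rho_k(\cdot|x_k)$ independently and set $\widetilde{\mathbf{x}}^i_k=T_k(\xh^i_{k-1},\widetilde{\y}^i_k)$. The empirical law of these pairs is $\tp_{k|k-1}$.\\
\textit{2) Weight computation:} Weight the pairs in proportion to $\beta_k(\ba_k|\widetilde{\mathbf{x}}^i_k)$ to obtain $\tp_{k|k}$. The estimate $\xhh^N_k$ is the weighted mean of the $\widetilde{\mathbf{x}}^i_k$.\\
\textit{3) Resampling:} Draw $N$ independent samples from $\tp_{k|k}$ and keep their beliefs $\xh^i_k$.

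We omit the optional step of \cite{SCM} that redraws particles of low average likelihood. Our lower bounds allow it. The error of interest is
\begin{equation}
\mathcal{E}_k\doteq\E\|\xhh^N_k-\xhh_k\|_1\in[0,2].
\end{equation}
Here the expectation is over the data as well as the particles, whereas \cite{SCM} fixes the data.

\section{Convergence guarantees}\label{sec:upper}
We impose two conditions, for a measurable feature map $\psi$ with values in a Euclidean space.\\
\textbf{A1.} The action is the predicted feature: $g_k(\xh_k)=\mu_k\doteq\E[\psi(\y_{k+1})|\y_{1:k}]$.\\
\textbf{A2.} For every $k$, if $\y$ follows any mixture of the laws $\rho_k(\cdot|i)$, $1\le i\le n$, then $\E\exp\{v^T(\psi(\y)-\E\psi(\y))\}\le e^{\|v\|^2/2}$ for all $v$.

The prediction $\mu_k$ is a linear function of $\xh_k$. Condition \textbf{A2} fixes the scale against which $\sigma$ is measured. By Hoeffding's lemma, it holds whenever $\|\psi\|\le1$. It also holds for $\psi(\y)=\y$ and $\y_k=h(x_k)+\mathbf{v}_k$ if $\mathbf{v}_k\sim\mathcal{N}(\mathbf{0},\varsigma^2\mathbf{I})$ and $\max_i\|h(i)\|^2+\varsigma^2\le1$.

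\begin{theorem}[Polynomial particle bound]\label{thm:upper}
Let $\sigma,\varepsilon,\delta\in(0,1]$ and $k\ge1$, and define
\begin{equation}
\alpha\doteq\frac{1+\varepsilon}{\sigma(2-\sigma)},\qquad
N_0\doteq n^{\alpha}\left(\frac{80k}{\delta}\right)^{100/(\varepsilon\sigma^2)}.
\end{equation}
Under \textbf{A1} and \textbf{A2}, the I-PF has the following properties.\\
1) If $N\ge N_0$, then $\E|\langle\tp_{k|k},\phi\rangle-\langle\pi_{k|k},\phi\rangle|\le\delta$ for every measurable $\phi$ with $|\phi|\le1$.\\
2) If $N\ge nN_0$, then $\mathcal{E}_k\le\delta$.\\
If \textbf{A1} is relaxed to $g_t(\xh_t)=G_t(\mu_t)$ with $1$-Lipschitz maps $G_t$, both statements hold with $N_0^2$ in place of $N_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

One belief update takes $O(n^2)$ arithmetic operations, apart from sampling and density evaluations. For fixed $\sigma$, the inverse HMM filter can therefore be approximated with a number of these operations polynomial in $n$, $k$ and $1/\delta$. The chain may be static or periodic, and the forward filter need not forget its prior.

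\begin{remark}[Intuition for the exponent]
The following informal argument guides the proof. Consider an observer who arrives at time $h$ and sees all later measurements and actions. Let $v$ be its variance about the attacker's prediction. Let $V$ be its variance about the prediction of someone who knows $x_h$. It learns about $x_h$ at rate roughly $V/2$ from the measurements. Since the attacker is Bayesian, the two predictions have covariance $v$, so the actions add roughly $v^2/(2\sigma^2V)$ or more. The sum is at least $v/\sigma$, and only $\log n$ nats can be learned. The information in the actions about the attacker's old measurements is then about $\sum v/(2\sigma^2)\le(\log n)/(2\sigma)$. The particles alive at time $h$ must cover this amount of information.
\end{remark}

\section{Lower bounds}\label{sec:lower}
\subsection{I-PF variants}
In this section, the measurements are binary. We call an algorithm a \textit{history filter with $N$ particles} if the following holds for every $h<k$. The algorithm forms a list of at most $N$ sequences $y_{1:h}$, using only the model, $x_{0:k}$, $a_{1:h}$ and private randomness. Its output $\xhh^N_k$ is a convex combination of forward-filter beliefs, each generated by a sequence $y_{1:k}$ of positive probability that extends a member of the list.

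The I-PF is a history filter, with the ancestral measurement sequences of its particles as the list. It remains one under any choice of measurement proposal, weights and selection rule. This covers the auxiliary PF and the locally optimal proposal. It also covers the redraw step of \cite{SCM}, if a loop that never ends is charged the error $2$, since accepting the first draw in that case can only lower the error. Methods that revise past measurements or displace the beliefs, such as regularized PFs, are not covered.

\subsection{Predicted-measurement actions}
\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $\varepsilon\in(0,1)$, there is $\sigma_0>0$ with the following property. For each $\sigma\in(0,\sigma_0]$, there is a sequence of time-homogeneous HMMs with $n\to\infty$ states, measurements $y_t\in\{-1,1\}$, actions $a_t=\E[y_{t+1}|y_{1:t}]+\sigma\epsilon_t$ and horizons $k=O(\log n)$ such that
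\begin{equation}
\inf\mathcal{E}_k\longrightarrow2.
\end{equation}
The infimum is over all history filters with $N\le n^{(1-\varepsilon)/(2\sigma)}$ particles. The constant in $O(\log n)$ depends on $\varepsilon$ and $\sigma$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In these models, the attacker first collects weak measurements that are scrambled by unknown keys. The keys are later announced one at a time. Its predictions then perform random walks driven by old measurements, to which the particles are already committed.

Let $\kappa(\sigma)$ be the infimum of the numbers $\kappa$ for which some $c<\infty$ has the following property. For all models satisfying \textbf{A1} and \textbf{A2} with noise level $\sigma$, all $k\ge1$ and all $\delta\in(0,1]$, the I-PF with $N\ge n^{\kappa}(2k/\delta)^c$ particles has $\mathcal{E}_k\le\delta$.
\begin{corollary}
$\lim_{\sigma\to0}\sigma\kappa(\sigma)=1/2$.
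\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives $\kappa(\sigma)\le1+1/(\sigma(2-\sigma))$. In Theorem~\ref{thm:lower}, $(2k)^c=n^{o(1)}$ for every $c$. Taking $\delta=1$ gives $\kappa(\sigma)\ge(1-\varepsilon)/(2\sigma)$ for $\sigma\le\sigma_0$.
\end{proof}

\subsection{General linear actions}
The link between the action and the next measurement cannot be dropped.
\begin{theorem}[Exponential lower bound]\label{thm:exp}
Let $\sigma\in(0,1]$ and let $n\ge22$ be even. There are a time-varying $n$-state HMM with binary measurements, vectors $\mathbf{c}_t\in[-1,1]^n$ and a horizon $k\le2n^3$ with the following property. For the actions $a_t=\mathbf{c}_t^T\xh_t+\sigma\epsilon_t$, every history filter with $N\le e^{n/16}$ particles has $\mathcal{E}_k\ge0.4$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\begin{remark}[Size of $C_{k|k}$]
In these examples, $\beta_k$ is bounded and positive and the coordinates of $\xh_k$ are bounded. Spreading each measurement symbol over its own interval gives a bounded Lebesgue density, as assumed in \cite{SCM}. Suppose that, given the data, each coordinate has fourth-moment error at most $C_{k|k}/N^2$. Then $\mathcal{E}_k\le nN^{-1/2}\E[C_{k|k}^{1/4}]$. If this holds at $N=\lfloor e^{n/16}\rfloor$ in Theorem~\ref{thm:exp}, then $\E[C_{k|k}^{1/4}]$ is exponentially large in $n$.
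\end{remark}

\section{Summary}\label{sec:summary}
Against an exact $n$-state Bayesian attacker that acts on its predicted measurement, I-PF needs polynomially many particles under \textbf{A1} and \textbf{A2}. The worst-case degree in $n$ is asymptotic to $1/(2\sigma)$ for small noise, and no history filter improves this leading term. Other bounded linear actions can force exponentially many particles. We have not determined the exact degree at fixed $\sigma$ or the best dependence on the horizon. For Lipschitz policies, a factor of two separates our bounds on the leading term. Our lower bounds also leave open whether algorithms that revise past measurements can do better.

\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Preliminaries to the proof}
The first lemma is the truncation argument of \cite{CD}.
\begin{lemma}\label{lem:trunc}
Let $f_1,\dots,f_N$ be independent copies of a random vector $f\in\mathbb{R}^{n_f}$ with $\|f\|_1\le H$, where $H$ is integrable. For every $M>0$,
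\[
\E\Big\|\frac1N\sum_{i}f_i-\E f\Big\|_1\le\sqrt{n_fM\,\E H/N}+2\E[H1_{H>M}].
\]
\end{lemma}
\begin{proof}
Split $f$ according to whether $H\le M$. For the first part, use $\|\cdot\|_1\le\sqrt{n_f}\|\cdot\|$, independence and $\E\|f1_{H\le M}\|^2\le M\E H$. For the second part, use the triangle inequality.
\end{proof}

For $1\le h\le k$, define the likelihood ratio
\begin{equation}
H_h^*\doteq\frac{p(\ba_{h:k}|x_{0:k},\y_{1:h})}{p(\ba_{h:k}|x_{0:k},\ba_{1:h-1})}.
\end{equation}
Its numerator depends on $\y_{1:h}$ only through $\xh_h$.

\begin{lemma}\label{lem:pf}
If $\phi$ takes values in $\mathbb{R}^{n_\phi}$ and $\|\phi\|_1\le1$, then for every $M>0$,
\[
\E\|\langle\tp_{k|k},\phi\rangle-\langle\pi_{k|k},\phi\rangle\|_1
\le2\sum_{h=1}^k\Big(\sqrt{n_\phi M/N}+2\PP(H^*_h>M)\Big).
\]
\end{lemma}
\begin{proof}
First fix $x_{0:k}$ and $\ba_{1:k}$. Let $z_t=(\xh_t,\y_t)$ evolve by drawing $\y_t\sim\rho_t(\cdot|x_t)$ and applying $T_t$. For this Markov chain, put
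\[
c_t=\langle\pi_{t|t-1},\beta_t\rangle,\qquad
H^\phi_h(z)=\E\Big[\phi(z_k)\prod_{t=h}^k\frac{\beta_t(\ba_t|\xh_t)}{c_t}\,\Big|\,z_h=z\Big].
\]
Then $\|H_h^\phi\|_1\le H^1_h$. The measure $H_h^1\pi_{h|h-1}$ is the law of the true $z_h$ given the data, and $H_h^1(z_h)=H_h^*$.

Given all weighted particles up to time $h-1$, the pairs sampled at time $h$ are independent with a common law $\Phi_h$, where $\Phi_1=\pi_{1|0}$. Set
\[
\Gamma_h=\prod_{t<h}\frac{\langle\tp_{t|t-1},\beta_t\rangle}{c_t},\qquad
S_h^\phi=\Gamma_h\langle\tp_{h|h-1},H_h^\phi\rangle,\qquad
S_0^\phi=\langle\pi_{k|k},\phi\rangle.
\]
If $\mathcal{M}_h$ is the transition kernel from $z_{h-1}$ to $z_h$, the recursions give, for $h\ge2$,
\[
\Gamma_h\langle\Phi_h,f\rangle=\Gamma_{h-1}\langle\tp_{h-1|h-2},\beta_{h-1}\mathcal{M}_hf\rangle/c_{h-1}.
\]
Hence, $\Gamma_h\langle\Phi_h,H^\phi_h\rangle=S^\phi_{h-1}$ for all $h\ge1$. By induction, we also have the usual unbiasedness relation $\E[\Gamma_h\langle\Phi_h,f\rangle]=\langle\pi_{h|h-1},f\rangle$. In particular, the Cauchy--Schwarz inequality gives $\E[\Gamma_h\langle\Phi_h,H_h^1\rangle^{1/2}]\le1$. Applying Lemma~\ref{lem:trunc} conditionally yields
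\[
\E\|S^\phi_h-S^\phi_{h-1}\|_1\le\sqrt{n_\phi M/N}+2\langle\pi_{h|h-1},H^1_h1_{H^1_h>M}\rangle.
\]
The estimate is $S_k^\phi/S_k^1$ and has $l_1$ norm at most one. Its error is therefore at most $|S_k^1-1|+\|S^\phi_k-S^\phi_0\|_1$. Sum over $h$ and average over the data.
\end{proof}

The next lemma is Markov's inequality for an exponential supermartingale.
\begin{lemma}\label{lem:mart}
Let $\zeta_t$ be adapted vectors with $\E[e^{v^T\zeta_t}|\text{past}]\le e^{\|v\|^2/2}$ for all $v$, and let $v_t$ be predictable. For $\eta,u>0$, with probability at least $1-e^{-u}$,
\[
\sum_tv_t^T\zeta_t\le\frac\eta2\sum_t\|v_t\|^2+\frac u\eta.
\]
The same holds for $\int v_\tau^TdW_\tau$ and $\int\|v_\tau\|^2d\tau$ when $W$ is a standard Brownian motion.
\end{lemma}

\begin{lemma}\label{lem:ref}
Let $O$ be a random element that determines $\ba_{h:k}$. Let $Q(\cdot|x_{0:k})$ be a probability kernel equivalent to the law of $O$ given $(x_{0:k},\y_{1:h})$. Let $\Lambda$ be the density of the latter law with respect to $Q$, evaluated at $O$. Then $\PP(H_h^*>e^{2u}\Lambda)\le e^{-u}$.
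\end{lemma}
\begin{proof}
Write $H_h^*=p_1/p_0$, and let $q$ be the density of $\ba_{h:k}$ under $Q$. Conditioning on $(x_{0:k},\ba_{1:h-1})$ gives $\E[q/p_0]\le1$. Conditioning on $(x_{0:k},\y_{1:h})$ and changing measure to $Q$ gives $\E[p_1/(q\Lambda)]\le1$. By the Cauchy--Schwarz inequality, $\E\sqrt{H_h^*/\Lambda}\le1$. Now apply Markov's inequality.
\end{proof}

\subsection{Proof of the theorem}
Fix $h\le k$ and $u>0$, and put $\eta=\varepsilon/5$. Unless indicated, sums run over $h\le t\le k$ and integrals over $\tau\in[h,k+1]$. Inside an integral, $t$ stands for $\lfloor\tau\rfloor$.

\noindent\textbf{An auxiliary observer:} Let $W$ be a standard Brownian motion on $[h,k+1]$, independent of the states, the measurements and $\bm{\epsilon}_{1:h-1}$. Define
\[
dA_\tau=\mu_t\,d\tau+\sigma\,dW_\tau,\qquad A_h=0.
\]
Under \textbf{A1}, choose $W$ with $W_{t+1}-W_t=\bm{\epsilon}_t$, so that $\ba_t=A_{t+1}-A_t$. In the Lipschitz case, choose $W$ independent of all the $\bm{\epsilon}_t$ as well. Consider the nested filtrations generated as follows:
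\[
\mathcal{F}_\tau:\ (\y_{h+1:\lfloor\tau\rfloor},A_{[h,\tau]}),\qquad
\mathcal{G}_\tau:\ (\y_{1:\lfloor\tau\rfloor},W_{[h,\tau]}),\qquad
\mathcal{H}_\tau:\ (x_h,\y_{1:\lfloor\tau\rfloor},W_{[h,\tau]}).
\]
A superscript minus, as in $\mathcal{F}^-_{t+1}$, means that $\y_{t+1}$ is left out. Define
\[
\bar\mu_\tau=\E[\mu_{\lfloor\tau\rfloor}|\mathcal{F}_\tau],\quad
\bar\mu'_t=\E[\mu_t|\mathcal{F}^-_{t+1}],\quad
\theta^i_t=\E[\psi(\y_{t+1})|x_h=i,\y_{h+1:t}],\quad\theta_t=\theta_t^{x_h}.
\]
We take versions in the convex hull of the $n$ vectors $\int\psi\,d\rho_{t+1}(\cdot|i)$, so all these processes are bounded. Given $\mathcal{F}^-_{t+1}$, $\mathcal{G}^-_{t+1}$ or $\mathcal{H}^-_{t+1}$, the law of $\y_{t+1}$ is a mixture covered by \textbf{A2}. The respective means of $\psi(\y_{t+1})$ are $\bar\mu'_t$, $\mu_t$ and $\theta_t$, the last by the Markov property. Thus, Lemma~\ref{lem:mart} applies to $\zeta_t=\psi(\y_{t+1})-\mu_t$ in $\mathcal{G}$ and to $\zeta'_t=\psi(\y_{t+1})-\theta_t$ in $\mathcal{H}$. Finally, put
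\[
\Delta_\tau=\mu_{\lfloor\tau\rfloor}-\bar\mu_\tau,\qquad D=\int\|\Delta_\tau\|^2d\tau.
\]

\begin{claim}\label{cl:D}
With probability at least $1-7e^{-u}$,
\[
\frac{D}{2\sigma^2}\le\frac{\log n+9u/(\eta\sigma)}{(1-\eta)^2\sigma(2-\sigma)}.
\]
\end{claim}
\begin{proof}
The innovation $d\nu_\tau=(dA_\tau-\bar\mu_\tau d\tau)/\sigma=\Delta_\tau d\tau/\sigma+dW_\tau$ defines a continuous $\mathcal{F}$-martingale. By L\'evy's characterization, it is an $\mathcal{F}$-Brownian motion. Let $\lambda=1-\eta$, $f^i_\tau=\theta^i_{\lfloor\tau\rfloor}-\bar\mu_\tau$ and $w^i_t=\theta^i_t-\bar\mu'_t$. For each state $i$, consider the score
\[
L^i=\lambda\int(f^i_\tau)^Td\nu_\tau-\frac{\lambda^2}{2}\int\|f_\tau^i\|^2d\tau
+\sum_t\Big[(w_t^i)^T(\psi(\y_{t+1})-\bar\mu'_t)-\frac12\|w^i_t\|^2\Big].
\]
The variable $e^{L^i}$ is a product of stochastic exponentials over the intervals $[t,t+1]$ and of one factor for each measurement. Taken in time order, each factor has conditional mean at most one in $\mathcal{F}$. Hence, $\E\sum_ie^{L^i}\le n$, and with probability at least $1-e^{-u}$,
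\begin{equation}\label{eq:score}
L^{x_h}\le\log n+u.
\end{equation}

We now bound the score of the true state from below. Write $f=f^{x_h}$, $w=w^{x_h}$, $e_t=\theta_t-\mu_t$ and $\Delta'_t=\mu_t-\bar\mu'_t$. Then $f_\tau=e_t+\Delta_\tau$ and $w_t=e_t+\Delta'_t$. Set
\[
C=\int e_t^T\Delta_\tau d\tau,\quad C'=\sum_te_t^T\Delta'_t,\quad D'=\sum_t\|\Delta'_t\|^2,\quad
V=\int\|f_\tau\|^2d\tau,\quad V'=\sum_t\|w_t\|^2.
\]
The process $\nu$ is also an $\mathcal{H}$-semimartingale and $x_h$ is $\mathcal{H}_h$-measurable. We may therefore substitute $i=x_h$ in the stochastic integral. Using $\psi(\y_{t+1})-\bar\mu'_t=\zeta'_t+w_t$, we obtain
\[
L^{x_h}=\frac{\lambda(D+C)}{\sigma}-\frac{\lambda^2V}{2}+\frac{V'}{2}+\lambda\int f_\tau^TdW_\tau+\sum_tw_t^T\zeta'_t.
\]
By Lemma~\ref{lem:mart}, outside an event of probability $2e^{-u}$, we have $\int f^TdW\ge-\eta V/2-u/\eta$ and $\sum w_t^T\zeta'_t\ge-\eta V'/2-u/\eta$. Since $\lambda+\eta=1$ and $V-V'=D+2C-D'-2C'$, this gives
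\begin{equation}\label{eq:scorelow}
L^{x_h}\ge\lambda\Big[\Big(\frac1\sigma-\frac12\Big)D+\Big(\frac1\sigma-1\Big)C+\frac{D'}{2}+C'\Big]-\frac{2u}{\eta}.
\end{equation}

To control the cross terms, note that $e_t=\zeta_t-\zeta'_t$. The vectors $\bar\Delta_t=\int_t^{t+1}\Delta_\tau d\tau$ and $\Delta'_t$ are $\mathcal{G}^-_{t+1}$-measurable, and $\sum\|\bar\Delta_t\|^2\le D$. Apply Lemma~\ref{lem:mart} separately to the $\zeta$ and $\zeta'$ parts of $C=\sum\bar\Delta_t^T(\zeta_t-\zeta'_t)$. Do the same for $C'$, with $1/2$ in place of $\eta$. Outside an event of probability $4e^{-u}$,
\[
C\ge-\eta D-2u/\eta,\qquad C'\ge-D'/2-4u.
\]
Insert these bounds into \eqref{eq:scorelow}, use $0\le1/\sigma-1\le1/\sigma-1/2$, and compare with \eqref{eq:score}. This gives
\[
(1-\eta)^2\,\frac{2-\sigma}{2\sigma}\,D\le\log n+5u+\frac{2u}{\eta}+\frac{2u}{\eta\sigma}\le\log n+\frac{9u}{\eta\sigma},
\]
which is the claim.
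\end{proof}

\noindent\textbf{Tail of the likelihood ratio:} Put $M=n^{\alpha}\exp\{97u/(\varepsilon\sigma^2)\}$.
\begin{claim}\label{cl:tail}
Under \textbf{A1}, $\PP(H^*_h>M)\le9e^{-u}$. In the Lipschitz case, $\PP(H^*_h>M^2)\le10e^{-u}$.
\end{claim}
\begin{proof}
Assume \textbf{A1} and take $O=(\y_{h+1:k},A)$. Let $Q$ draw, in time order, each $\y_t$ with $t>h$ from $\rho_t(\cdot|x_t)$, and the increments of $A$ on $[t,t+1]$ from their conditional law given $\mathcal{F}_t$. On this interval, define
\[
\ell_\tau(\mu)=\exp\Big\{\frac{\mu^T(A_\tau-A_t)}{\sigma^2}-\frac{(\tau-t)\|\mu\|^2}{2\sigma^2}\Big\},
\]
and let $\bar\ell_\tau$ be its average over the law of $\mu_t$ given $\mathcal{F}_t$. The interval contributes the factor $\ell_{t+1}(\mu_t)/\bar\ell_{t+1}$ to $\Lambda$. Bayes' rule and It\^o's formula give $d\bar\ell_\tau=\bar\ell_\tau\bar\mu_\tau^TdA_\tau/\sigma^2$. Taking logarithms and summing over the intervals gives the formula of \cite{Kailath},
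\[
\log\Lambda=\frac{D}{2\sigma^2}+\frac1\sigma\int\Delta_\tau^TdW_\tau.
\]
By Lemma~\ref{lem:mart}, this is at most $B\doteq(1+\eta)D/(2\sigma^2)+u/\eta$ with probability at least $1-e^{-u}$. We have $(1+\eta)/(1-\eta)^2\le1+\varepsilon\le2$. On the event of Claim~\ref{cl:D}, it follows that $B\le\alpha\log n+95u/(\varepsilon\sigma^2)$, so $B+2u\le\log M$. Lemma~\ref{lem:ref} proves the first assertion.

In the Lipschitz case, append $\ba_{h:k}$ to $O$. Under $Q$, given the rest of $O$, let these actions be independent Gaussians with means $\bar g_t=\int_t^{t+1}G_t(\bar\mu_\tau)d\tau$ and covariance $\sigma^2\mathbf{I}$. The vectors $v_t=G_t(\mu_t)-\bar g_t$ are independent of the action noise, and $\sum\|v_t\|^2\le D$. The log-likelihood ratio gains the term $\sum(\|v_t\|^2/(2\sigma^2)+v_t^T\bm{\epsilon}_t/\sigma)$. By Lemma~\ref{lem:mart}, this term is also at most $B$ with probability at least $1-e^{-u}$. Since $2B+2u\le2\log M$ on the event of Claim~\ref{cl:D}, the second assertion follows.
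\end{proof}

\noindent\textbf{Number of particles:} Take $u=\log(80k/\delta)$. Under \textbf{A1}, Lemma~\ref{lem:pf} and Claim~\ref{cl:tail} bound the error by $2k\sqrt{n_\phi M/N}+\delta/2$. Since $N_0\ge e^{3u}M\ge16k^2M/\delta^2$, the error is at most $\delta$ when $N\ge n_\phi N_0$. Statement 1 is the case $n_\phi=1$. Statement 2 is the case $\phi(\xh,\y)=\xh$, with $n_\phi=n$. In the Lipschitz case, use $M^2$ and $N_0^2\ge16k^2M^2/\delta^2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first build a finite block whose actions reveal much more about old measurements than all its measurements reveal about the hidden variables. We then place many copies of the block in an HMM with few states.

We use two standard results. First, relative entropy on a Polish space is jointly lower semicontinuous under weak convergence \cite{Posner}, and hence so is mutual information. Second, let $B$ and $W$ be independent standard Brownian motions on $[0,L]$, and let $O_t=\int_0^tB_\tau d\tau+W_t$. Duncan's formula \cite{Duncan} states that $I(B;O)$ is half the integral of the causal mean-squared error $P(t)$. The Kalman--Bucy equation $P'=1-P^2$, $P(0)=0$, gives $P=\tanh$. Therefore,
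\begin{equation}\label{eq:duncan}
I(B;O)=\tfrac12\log\cosh L>L/2-1.
\end{equation}

\subsection{Preliminaries to the proof}
Fix positive integers $L$ and $R$. For $\sigma<1$, set
\[
r=LR,\qquad s=\sigma/R,\qquad d=\lceil\sigma^{-3/2}\rceil.
\]
Let $U=(\theta_1,\dots,\theta_d,b_1,\dots,b_r)$ consist of independent fair signs. We call the $b_l$ \textit{keys}. Given $U$, let $Y_{lj}$ and $Z_{lj}$, for $l\le r$ and $j\le d$, be independent signs with means $\sqrt s\,b_l\theta_j$ and $\sqrt s\,\theta_j$, respectively. A \textit{block} is the string $(\bY,\bZ)$, where $\bY$ lists the $Y_{lj}$ row by row and
\[
\bZ=(b_1,Z_{11},\dots,Z_{1d},\ b_2,Z_{21},\dots,Z_{2d},\ \dots,\ b_r,Z_{r1},\dots,Z_{rd}).
\]
Its law $P$ has full support. Attach to each symbol an action, equal to the conditional mean of that symbol given the preceding ones, plus independent $\mathcal{N}(0,\sigma^2)$ noise. Let $\bA^-$ and $\bA^+$ collect the actions attached to $\bY$ and $\bZ$, respectively. Define
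\[
V=(U,\bZ,\bA^-),\qquad I_0=I(U;\bY,\bZ),\qquad I_1=I(\bY;\bA^+|V).
\]

\begin{lemma}\label{lem:block}
For each $L$, there is $R$ such that, for all sufficiently small $\sigma$,
\[
I_0\le(L+1)\sigma d,\qquad I_1\ge(L/2-2)d.
\]
\end{lemma}
\begin{proof}
In parts (a)--(c), $L$ and $R$ are fixed and $\sigma\to0$. Note that $ds\to\infty$ and $ds^2\to0$.

\textbf{(a) The quantity $I_0$:} A sign with mean $\pm\sqrt s$ has entropy $\log2-s/2+O(s^2)$. The block has $r+2rd$ symbols. Therefore, $I_0\le r\log2+rd(s+O(s^2))=L\sigma d(1+o(1))$.

\textbf{(b) The predictions:} Put $\xi_{lj}=b_lY_{lj}$, and let $P_0$ be the uniform law on blocks. Then
\[
\frac{dP}{dP_0}=\prod_{j=1}^d\ \frac12\sum_{\theta=\pm1}\ \prod_{l=1}^r(1+\sqrt s\,\theta\xi_{lj})(1+\sqrt s\,\theta Z_{lj}).
\]
Its second moment under $P_0$ is $[((1+s)^{2r}+(1-s)^{2r})/2]^d=1+O(ds^2)$. Hence, $\|P-P_0\|_1=o(1)$.

Let $\mathcal{P}$ denote the symbols preceding a given symbol. Given all the keys, the columns are independent. Thus,
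\[
\E[\theta_j|\mathcal{P},b_{1:r}]=\tanh(S\operatorname{artanh}\sqrt s)=\sqrt s\,S+O(s^{3/2}),
\]
where $S$ is the sum of those $\xi_{lj}$ and $Z_{lj}$ in column $j$ whose symbols belong to $\mathcal{P}$. Note that $|S|\le2r$. Averaging over the keys that have not yet appeared gives
\begin{align}
\E[Y_{ij}|\mathcal{P}]&=s\sum_{l<i}Y_{lj}\E[b_ib_l|\mathcal{P}]+O(s^2),\label{eq:predY}\\
\E[Z_{ij}|\mathcal{P}]&=s\sum_{l\le i}\xi_{lj}+s\sum_{l<i}Z_{lj}+s\sum_{l>i}Y_{lj}\E[b_l|\mathcal{P}]+O(s^2).\label{eq:predZ}
\end{align}
Each conditional expectation on the right vanishes under $P_0$. Testing against functions of $\mathcal{P}$ bounded by one shows that its $L^1(P)$ norm is at most $\|P-P_0\|_1$. It is also bounded by one, so it tends to zero in $L^2(P)$, uniformly in the indices.

\textbf{(c) The quantity $I_1$:} Comparing the conditional law of $\bA^-$ with pure noise and using \eqref{eq:predY}, we obtain
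\[
I(\bY;\bA^-|U,\bZ)\le\sum_{i,j}\frac{\E\big[(\E[Y_{ij}|\mathcal{P}])^2\big]}{2\sigma^2}=o(d).
\]
By the chain rule, $I_1\ge I(\bY;\bA^+|U,\bZ)-o(d)$. Let $A^+_{ij}$ be the action attached to $Z_{ij}$, and let $\epsilon_{ij}$ be its standardized noise. By \eqref{eq:predZ},
\[
O_{ij}\doteq\frac1\sigma\Big(A^+_{ij}-s\sum_{l<i}Z_{lj}\Big)=\frac1R\sum_{l\le i}\xi_{lj}+\epsilon_{ij}+o(1)
\]
in $L^2$, uniformly in $j$. Hence, the column $(\xi_{\cdot j},O_{\cdot j})$ converges in law, uniformly in $j$, to a pair $(\xi,O^R)$. Here $\xi_1,\dots,\xi_r$ are independent fair signs, $O^R_i=R^{-1}\sum_{l\le i}\xi_l+\epsilon_i$, and the $\epsilon_i$ are independent standard Gaussians. The columns of $\bY$ are independent given $(U,\bZ)$, and $O_{\cdot j}$ is a function of $(\bZ,\bA^+)$. Therefore,
\[
I(\bY;\bA^+|U,\bZ)\ge\sum_{j=1}^d\big[\mathsf{H}(\xi_{\cdot j}|U)-\mathsf{H}(\xi_{\cdot j}|O_{\cdot j})\big]\ge d\,\big(I(\xi;O^R)-o(1)\big).
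\]
The last step uses $\mathsf{H}(\xi_{\cdot j}|U)=r\log2-o(1)\ge\mathsf{H}(\xi_{\cdot j})-o(1)$ and lower semicontinuity.

\textbf{(d) The choice of $R$:} By Donsker's theorem, the linear interpolations of $R^{-1/2}\sum_{l\le Rt}\xi_l$ and $R^{-1/2}\sum_{i\le Rt}O^R_i$ converge jointly in law to $(B,O)$ on $[0,L]$ as $R\to\infty$. Lower semicontinuity and \eqref{eq:duncan} give an $R$ with $I(\xi;O^R)\ge L/2-1$. This proves the lemma.
\end{proof}

\subsection{Proof of the theorem}
Choose $L$ with $(L-4)/(L+1)>1-\varepsilon$. Fix $R$ and a sufficiently small $\sigma$ as in Lemma~\ref{lem:block}. Then fix $\gamma>0$ such that
\begin{equation}\label{eq:ratio}
\frac{I_1-6\gamma}{I_0+2\gamma}>\frac{1-\varepsilon}{2\sigma}.
\end{equation}
From now on, the block is fixed and the number $m$ of copies tends to infinity.

\noindent\textbf{The HMM:} Let $n_0=\lceil e^{m(I_0+2\gamma)}\rceil$ and $\ell=\lceil\sqrt m\rceil$. Draw a codebook $\mathcal{C}$ of $n_0$ independent codewords, each consisting of $m$ independent copies of $U$. The codebook is part of the model and is known to both agents. Let $J$ be a uniform index, and denote the $J$-th codeword by $(U_1,\dots,U_m)$. Given $(\mathcal{C},J)$, generate independent blocks $(\bY_c,\bZ_c)$ from the $U_c$. The measurement sequence is
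\[
y_{1:k}=(\bY_1,\dots,\bY_m,\ 1,\ \bZ_1,\dots,\bZ_m),
\]
followed by ones. Its first part ends at time $h=mrd$, and $k=h+1+mr(d+1)$.

Let $\mathcal{S}$ be an independent uniform subset of $\{1,\dots,m\}$ of size $\ell$. The state has the static components $J$ and $(\mathcal{S},(\bY_c)_{c\in\mathcal{S}})$. We call the latter the \textit{register}. The state also has a clock $\min\{t,k+1\}$ and one extra sign. For $t\le h$, the sensor reads the symbol from the register if its block belongs to $\mathcal{S}$, and otherwise draws it afresh from its law given $U_c$. For $t>h$, the state transition draws the current symbol and stores it in the extra sign, which the sensor reads exactly. Before that, the extra sign equals one. This is a time-homogeneous HMM with
\[
n=n_0\binom{m}{\ell}2^{rd\ell}\cdot2(k+2)
\]
states. Thus, $\log n=m(I_0+2\gamma)+o(m)$ and $k=O(\log n)$. By \eqref{eq:ratio}, it suffices to treat $N\le e^{m(I_1-6\gamma)}$.

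The state path reveals all the $U_c$ and $\bZ_c$, but it reveals $\bY_c$ only for $c\in\mathcal{S}$. Also, $\mathcal{S}$ is independent of the measurements. Consequently, every belief at time $k$ has the following \textit{register property}. If it is generated by a history beginning with $(w_1,\dots,w_m)$, then under this belief the register is $(\mathcal{S}',(w_c)_{c\in\mathcal{S}'})$ with $\mathcal{S}'$ a uniform subset of size $\ell$.

\noindent\textbf{Comparison with independent blocks:} Let $P_{\mathcal{C}}$ be the law of $y_{1:k}$ given $\mathcal{C}$, and let $P^m$ be its law for independent blocks. Denote the corresponding predictions by $\mu_t$ and $\mu^0_t$. The \textit{ideal experiment} has the same codebook, states and measurements, but its actions are $\mu^0_t+\sigma\epsilon_t$. In both experiments, $a_{t-1}$ is attached to the symbol $y_t$. We add an independent $a_0\sim\mathcal{N}(0,\sigma^2)$ for the first symbol. This defines $\bA^\pm_c$ and $V_c=(U_c,\bZ_c,\bA^-_c)$ for every block.

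\begin{claim}\label{cl:tv}
The total variation distance between the laws of $(\mathcal{C},x_{0:k},y_{1:k},a_{0:k})$ in the two experiments tends to zero.
\end{claim}
\begin{proof}
We use soft covering \cite{Wyner}. For a fixed string $y$, the ratio $P_{\mathcal{C}}(y)/P^m(y)$ is an average of $n_0$ independent copies of $H=p(y|U_{1:m})/P^m(y)$, which has mean one. Apply Lemma~\ref{lem:trunc} with $M=e^{m(I_0+\gamma)}$ and average over $y\sim P^m$. This gives
\[
\E\|P_{\mathcal{C}}-P^m\|_1\le e^{-m\gamma/2}+2\PP\Big(\sum_{c=1}^m\log\frac{p(\bY_c,\bZ_c|U_c)}{P(\bY_c,\bZ_c)}>m(I_0+\gamma)\Big).
\]
The summands are independent and bounded with mean $I_0$. The right side is therefore exponentially small in $m$. For $\varphi=\operatorname{sign}(\mu_t-\mu_t^0)$, a function of $y_{1:t}$,
\[
\E_{P_{\mathcal{C}}}|\mu_t-\mu^0_t|=(\E_{P_{\mathcal{C}}}-\E_{P^m})[\varphi\cdot(y_{t+1}-\mu^0_t)]\le2\|P_{\mathcal{C}}-P^m\|_1.
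\]
Given the codebook, states and measurements, the two Gaussian action laws are within total variation distance $\sum_t|\mu_t-\mu^0_t|/\sigma$. Since $k=O(m)$, the claim follows.
\end{proof}

\noindent\textbf{A test that all particles fail:} In a single block, define
\[
\imath(w)=\log\frac{p(\bA^+|\bY=w,V)}{p(\bA^+|V)}.
\]
Then $\imath(\bY)$ is integrable with mean $I_1$, and $\E[e^{\imath(w)}|V]=1$ for each fixed $w$. Let $f$ be $\imath$ clipped to $[-K,K]$. Choose $K$ so large that $\E f(\bY)\ge I_1-\gamma$ and $1+e^{-K}\le e^{\gamma}$. Since $e^f\le e^{\imath}+e^{-K}$, we have $\E[e^{f(w)}|V]\le e^{\gamma}$.

For $c\notin\mathcal{S}$, let $f_c$ be this function evaluated with $(V_c,\bA^+_c)$. For $c\in\mathcal{S}$, let $f_c=0$. Put $F(w_{1:m})=m^{-1}\sum_cf_c(w_c)$.

\begin{claim}\label{cl:list}
With probability tending to one, uniformly over history filters, $F(\bY_{1:m})\ge I_1-2\gamma$, while every sequence in the list at time $h$ has $F\le I_1-4\gamma$.
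\end{claim}
\begin{proof}
By Claim~\ref{cl:tv}, we may work in the ideal experiment. Averaged over the codebook, the tuples $(U_c,\bY_c,\bZ_c,\bA^\pm_c)$ are independent copies of the block and its actions. The first assertion follows from the law of large numbers, since omitting $\mathcal{S}$ changes $F$ by at most $K\ell/m$.

Now condition on $\mathcal{C}$, $x_{0:k}$, $a_{0:h}$ and the algorithm's randomness. This fixes the list. The action $a_h$ carries no information, because it predicts the constant symbol. The vectors $\bA^+_c$, $c\notin\mathcal{S}$, are therefore conditionally independent with densities $p(\cdot|V_c)$. For each listed sequence, $e^{mF}$ has conditional mean at most $e^{m\gamma}$. By Markov's inequality, the second assertion fails with probability at most $Ne^{-m(I_1-5\gamma)}\le e^{-m\gamma}$.
\end{proof}

\noindent\textbf{The estimation error:} Let $\mathcal{B}$ be the set of states whose register $(\mathcal{S}',(w_c)_{c\in\mathcal{S}'})$ satisfies $\ell^{-1}\sum_{c\in\mathcal{S}'}f_c(w_c)>I_1-3\gamma$. By the register property, under the belief of any history this average has mean $F$ and variance at most $K^2/\ell$. Chebyshev's inequality shows that, on the event of Claim~\ref{cl:list},
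\[
\xh_k(\mathcal{B})\ge1-\frac{K^2}{\ell\gamma^2},\qquad\xhh^N_k(\mathcal{B})\le\frac{K^2}{\ell\gamma^2}.
\]
The set $\mathcal{B}$ depends only on the codebook, the defender's data and the independent variable $a_0$. Hence, $\E\xhh_k(\mathcal{B})=\E\xh_k(\mathcal{B})$, and
\[
\E\|\xhh^N_k-\xhh_k\|_1\ge2\,\E\big[\xhh_k(\mathcal{B})-\xhh^N_k(\mathcal{B})\big]=2-o(1).
\]
This expectation includes the codebook, and the bound is uniform over algorithms that may depend on it. There are finitely many codebooks, so we may apply it to an algorithm within $1/m$ of the infimum for each of them. Some fixed codebook therefore has $\inf\mathcal{E}_k\ge2-o(1)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
Let $m=n/2$. The state $(J,B)$ is static and uniform on $\{1,\dots,m\}\times\{-1,1\}$. For $t\le m$, the measurement $y_t$ equals $B$ if $t=J$ and is an independent fair sign otherwise. Later measurements equal one. From time $m$ on, the belief generated by any history is uniform on $\{(j,y_j):j\le m\}$.

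Let $\mathbf{c}_t=\mathbf{0}$ for $t\le m$, and put $\ell=\lceil9m^2\sigma^2\rceil$. For each $j\le m$, devote $\ell$ further steps to the vector $\mathbf{c}_t(j',b)=b\,1_{j'=j}$. The horizon is $k=m+m\ell\le2n^3$. The actions devoted to $j$ have mean $y_j/m$. The sign $s_j$ of their sum differs from $y_j$ with probability at most $\PP(\mathcal{N}(0,1)>3)<0.005$.

Define $\mathbf{v}\in[-1,1]^n$ by $\mathbf{v}(j,b)=bs_j1_{j\ne J}$. It is a function of the defender's data, so
\[
\E[\mathbf{v}^T\xhh_k]=\E[\mathbf{v}^T\xh_k]\ge0.99(1-1/m)\ge0.9.
\]
Given the state and the list $\{y^i_{1:m}\}_{i\le N}$ at time $m$, the $s_j$ with $j\ne J$ are independent fair signs. The maximal inequality for sub-Gaussian variables gives
\[
\E[\mathbf{v}^T\xhh^N_k]\le\E\max_{i\le N}\frac1m\sum_{j\ne J}s_jy^i_j\le\sqrt{\frac{2\log N}{m}}\le\frac12,
\]
because $\log N\le m/8$. Hence, $\mathcal{E}_k\ge\E[\mathbf{v}^T(\xhh_k-\xhh^N_k)]\ge0.4$.\hfill$\square$

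\begin{thebibliography}{99}
\bibitem{KR} V. Krishnamurthy and M. Rangaswamy, ``How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{Mattila} R. Mattila, C. R. Rojas, V. Krishnamurthy, and B. Wahlberg, ``Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.
\bibitem{SCM} H. Singh, A. Chattopadhyay, and K. V. Mishra, ``Inverse particle filter,'' arXiv:2407.16623, 2024.
\bibitem{Thesis} H. Singh, ``Inverse stochastic filtering for inverse cognition in counter-adversarial systems,'' Ph.D. dissertation, IIT Delhi, 2025, arXiv:2609.05915.
\bibitem{HSL} X.-L. Hu, T. B. Sch\"on, and L. Ljung, ``A basic convergence result for particle filtering,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.
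\bibitem{BBL} T. Bengtsson, P. Bickel, and B. Li, ``Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems,'' in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.
\bibitem{RvH} P. Rebeschini and R. van Handel, ``Can local particle filters beat the curse of dimensionality?'' \emph{Ann. Appl. Probab.}, vol.~25, 2015.
\bibitem{CD} S. Chatterjee and P. Diaconis, ``The sample size required in importance sampling,'' \emph{Ann. Appl. Probab.}, vol.~28, 2018.
\bibitem{Golowich} N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy, ``Reject, resample, repeat: Understanding parallel reasoning in language model inference,'' arXiv:2603.07887, 2026.
\bibitem{SKLV} V. Sharan, S. Kakade, P. Liang, and G. Valiant, ``Prediction with a short memory,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2018.
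\bibitem{RVR} D. Russo and B. Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{Kailath} T. Kailath, ``A general likelihood-ratio formula for random signals in Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, 1969.
\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{Duncan} T. E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, vol.~19, 1970.
\bibitem{JB} I. M. Jacobs and E. R. Berlekamp, ``A lower bound to the distribution of computation for sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, 1967.
\bibitem{Posner} E. C. Posner, ``Random coding strategies for minimum entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\end{thebibliography}
\end{document}
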